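# Approximating a solution set of nonlinear inequalities with an optimal number of function evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider systems of inequalities $g_j(x)\le t$ on a box in $\mathbb R^n$, $n\ge2$, whose constraints satisfy a known Hölder bound of order $s>0$. The covering theorem of Evtushenko, Posypkin, Rybak and Turkin gives inner and outer approximations that differ from the solution set only within distance $\delta$ of its boundary. It requires a regular set and exact global extrema. We obtain the same guarantee from function values alone, with no regularity assumption, for all but finitely many levels $t$ at each $\delta$. When a set of levels of small measure $\eta$ may be excluded, we determine the worst-case number of evaluations up to a constant factor, jointly in $\delta$ and $\eta$. For fixed $\eta$ it has order $\delta^{-\alpha}$, where $\alpha=\max\{n-1,\,n(n-s)\}/s$. For Lipschitz constraints this exponent is $n(n-1)$. The lower bound also holds for randomized methods that use derivatives.

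**Keywords** Systems of nonlinear inequalities · Nonuniform covering · Guaranteed accuracy · Oracle complexity · Sard's theorem

## 1 Introduction

Let $P=[0,1]^n$, $n\ge2$, and let $X_t$ be the solution set of the system

$$g_j(x)\le t,\quad j=1,\dots,m,\qquad x\in P. \tag{1}$$

We call $t$ the *level* and put $\phi=\max_jg_j$. Write $B(A,\delta)$ for the union of the closed Euclidean balls of radius $\delta$ with centers in $A$. Let $X^{-\delta}=X\setminus B(\partial X,\delta)$ and $X^{+\delta}=X\cup B(\partial X,\delta)$. The task is to construct unions of boxes $Q_I$ and $Q_B$ such that

$$X_t^{-\delta}\subseteq Q_I\subseteq X_t\subseteq Q_I\cup Q_B\subseteq X_t^{+\delta}. \tag{2}$$

Approximations by boxes go back to set inversion by interval analysis [11] and to nonuniform coverings [8]. The main theorem of Evtushenko, Posypkin, Rybak and Turkin [9, Theorem 1] establishes (2) under two conditions. The set must be regular, that is, $\partial X_t=\{\phi=t\}$, and the exact extrema of $\phi$ on boxes must be available. The complexity bound [9, Theorem 2] is a power of $1/\delta$ with exponent greater than $n$. It counts boxes and does not include the cost of the extrema. For approximate extrema or Lipschitz bounds, [9, Theorems 3 and 4] give (2) only with $\partial X_t$ replaced by the band

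$$\partial_\varepsilon X_t=\{x\in P:\ |\phi(x)-t|\le\varepsilon\}. \tag{3}$$

This band can contain points far from $\partial X_t$, so the geometric guarantee is lost.

The closest later work is that of Bachoc, Cesari and Gerchinovitz [1]. They also measure accuracy by (3), and they show that the optimal worst-case number of evaluations has order $\varepsilon^{-n/s}$ for smoothness $s\le2$. Croci, Haji-Ali and Powell [4] allow noisy evaluations and assume that the band has volume $O(\varepsilon)$. Subdivision methods for polynomial problems are analyzed through distances to degeneracy and condition numbers in [3,5]. Termination of constraint solvers outside unstable cases is studied in [12]. For certified Lipschitz optimization, where accuracy is again measured in function values, instance-dependent bounds were obtained in [2] and made sharp in [16]. To our knowledge, the cost of (2) for black-box constraints with no nondegeneracy assumption has not been determined.

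This paper determines that cost. Fix $s>0$, put $k=\lceil s\rceil-1$, and for $g\in C^k(P)$ let

$$[g]_s=\max_{|\nu|=k}\ \sup_{x\ne y}\frac{|D^\nu g(x)-D^\nu g(y)|}{\|x-y\|^{s-k}}.$$

System (1) is *admissible* if $[g_j]_s\le1$ for all $j$. The case $s=1$ is the Lipschitz case. Any other known bound and any nondegenerate box reduce to this setting by scaling. An *evaluation* is the exact computation of $g_1,\dots,g_m$ at one point. Define

$$\Phi(\delta,\eta)=\eta^{-n/s}\left[\Big(\frac{\eta^{1/s}}{\delta}\Big)^{(n-1)/s}+\omega(\delta)\right],\qquad
\omega(\delta)=\begin{cases}\delta^{-n(n-s)/s},&s<n,\\ \log_2(1/\delta),&s=n,\\ 1,&s>n.\end{cases} \tag{4}$$

For admissible systems and $0<\delta\le1/16$ we prove three results.

- A deterministic algorithm that uses only evaluations returns (2) whenever it stops. It stops for all but finitely many $t$. At every level it can be interrupted to give the guarantee with the band (3), for any prescribed $\varepsilon>0$ (Theorem 1).
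- For each $\eta\in(0,1]$, it makes $O(\Phi(\delta,\eta))$ evaluations for all $t$ outside a set of measure at most $\eta$ (Theorem 2).
- For each sufficiently small $\eta$, there is a system on which every method with error probability at most $1/3$ needs $\Omega(\Phi(\delta,\eta))$ expected evaluations at every level $t\in[0,2\eta]$ (Theorem 3).

The constants depend only on $n,m,s$. For fixed small $\eta$ the optimal order is therefore $\delta^{-\alpha}$, where

$$\alpha=\frac{\max\{n-1,\ n(n-s)\}}{s}. \tag{5}$$

The two regimes meet at $s=n-1+1/n$. For $s=1$, the quantity (4) has order $\eta^{-n}\delta^{-n(n-1)}$.

Several tools are borrowed. Bisection with local interpolation is used in [1], and enlarged boxes are familiar from root isolation [14]. Lemma 1 is a variant of Yomdin's quantitative Sard theorem [15], and the comparison with Taylor polynomials in Sect. 4 follows his method. Lemma 2 uses Ekeland's argument [7]. Lemma 4 is the standard argument with hidden bumps, used also in [1]. Example 1 adapts the counterexamples to Sard's theorem of Whitney [13] and Grinberg [10].

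Section 2 describes the coverage, and Sect. 3 gives the algorithm. The upper bound is proved in Sect. 4 and the lower bound in Sect. 5. Section 6 contains concluding remarks.

## 2 Outline of the approach

Throughout, $0<\delta\le1/16$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $n,m,s$, and $a\asymp b$ if also $b\lesssim a$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. For dyadic $h$, the *dyadic cubes* of side $h$ are the $h^{-n}$ closed cubes of the uniform partition of $P$.

Let $r$ be the dyadic number with $2\sqrt n\,r\le\delta<4\sqrt n\,r$. The dyadic cubes $P_i$ of side $r$ are called *cells*. Let $P_i^*$ be the intersection of $P$ with the cube of side $3r$ concentric with $P_i$.

**Definition 1** A *coverage* assigns to each cell one of the labels $I,E,B$ so that

$$I:\ \max_{P_i}\phi<t,\qquad E:\ \min_{P_i}\phi>t,\qquad B:\ \min_{P_i^*}\phi<t<\max_{P_i^*}\phi. \tag{6}$$

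The unions of the cells with these labels are denoted by $Q_I,Q_E,Q_B$.

The first two conditions are those of [9]. There, a small box is a boundary box when both conditions fail, which approximate information may be unable to establish. The third condition in (6) consists of strict inequalities and overlaps with the other two.

**Proposition 1** *Every coverage satisfies* (2).

*Proof* We have $Q_I\subseteq X_t$ and $Q_E\cap X_t=\emptyset$, so $X_t\subseteq Q_I\cup Q_B$. If $P_i$ has label $B$, then the convex set $P_i^*$ meets both $X_t$ and its complement, and hence meets $\partial X_t$. Each point of $P_i$ is within $2\sqrt n\,r\le\delta$ of each point of $P_i^*$. Thus $Q_B\subseteq B(\partial X_t,\delta)$, which gives the first and last inclusions. □

**Definition 2** Let $\varepsilon\ge0$. A cell $P_i$ is *$\varepsilon$-critical* for the level $t$ if at least one of the following holds:

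$$t-\varepsilon\le\min_{P_i^*}\phi\le\min_{P_i}\phi\le t+\varepsilon, \tag{7}$$

$$t-\varepsilon\le\max_{P_i}\phi\le\max_{P_i^*}\phi\le t+\varepsilon. \tag{8}$$

Let $V$ be the set of all numbers $\min_{P_i^*}\phi$ and $\max_{P_i^*}\phi$. It has at most $2r^{-n}$ elements. An $\varepsilon$-critical cell can exist only if $\operatorname{dist}(t,V)\le\varepsilon$.

Suppose that sets $U^-\subseteq\{\phi<t\}$ and $U^+\subseteq\{\phi>t\}$ are known. Each of the following tests implies the corresponding condition in (6):

$$I:\ P_i\subseteq U^-,\qquad E:\ P_i\subseteq U^+,\qquad B:\ P_i^*\text{ meets both }U^-\text{ and }U^+. \tag{9}$$

**Proposition 2** *Suppose that $|\phi-t|\le\varepsilon$ on $P_i^*\setminus(U^-\cup U^+)$. If $P_i$ fails all three tests, then it is $\varepsilon$-critical.*

*Proof* Points of $P_i^*$ with $\phi<t-\varepsilon$ lie in $U^-$, and those with $\phi>t+\varepsilon$ lie in $U^+$. Failure of the first two tests therefore gives $\max_{P_i}\phi\ge t-\varepsilon$ and $\min_{P_i}\phi\le t+\varepsilon$. Failure of the third gives $\min_{P_i^*}\phi\ge t-\varepsilon$ or $\max_{P_i^*}\phi\le t+\varepsilon$. These alternatives yield (7) and (8), respectively. □

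## 3 An algorithm for constructing a coverage from function values

Let $[g]_s\le1$, and let $p$ be the Taylor polynomial of $g$ of degree $k$ at $c\in P$. Taylor's formula gives

$$|g(x)-p(x)|\le n^{k/2}\|x-c\|^s,\qquad |\partial_lg(x)-\partial_lp(x)|\le n^{k/2}\|x-c\|^{s-1}, \tag{10}$$

where the second inequality applies when $s>1$.

Divide a dyadic cube $Q$ of side $h$ into $(k+1)^n$ equal subcubes. Let $\Pi_Qg$ be the polynomial of degree at most $k$ in each variable that interpolates $g$ at their centers. The norm $\Lambda$ of $\Pi_Q$ on $C(Q)$ depends only on $n$ and $k$, and $\Pi_Qp=p$. Taking $c$ at the center of $Q$ in (10), we get $|g-\Pi_Qg|\le\kappa h^s$ on $Q$, where $\kappa=(1+\Lambda)n^s$. Put

$$\varepsilon_h=2\kappa h^s,\qquad \mu_Q=\max_j\Pi_Qg_j-\varepsilon_h/2,\qquad M_Q=\mu_Q+\varepsilon_h.$$

For an admissible system, $\mu_Q\le\phi\le M_Q$ on $Q$. These two bounds cost $(k+1)^n$ evaluations.

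**Algorithm 1.** The input is $t$ and $\delta$. Initially $h=1$, $\mathcal L=\{P\}$, $U^-=U^+=\emptyset$, and no cell is labeled. *Stage $h$* consists of the following steps.

1. For each $Q\in\mathcal L$, compute $\mu_Q$ and $M_Q$. Add $\{x\in Q:M_Q(x)<t\}$ to $U^-$, and add $\{x\in Q:\mu_Q(x)>t\}$ to $U^+$.
2. Give each unlabeled cell the label of the first test in (9) that it passes, if any.
3. If all cells are labeled, return $Q_I,Q_E,Q_B$.
4. Let $W_h$ be the union of the sets $P_i^*\setminus(U^-\cup U^+)$ over the unlabeled cells.
5. Split each $Q\in\mathcal L$ that meets $W_h$ into $2^n$ equal cubes. Replace $\mathcal L$ by the list of these new cubes and go to stage $h/2$.

The cubes in $\mathcal L$ can be larger or much smaller than the cells. All the tests concern semialgebraic sets, so by Tarski's theorem they take finitely many arithmetic operations and comparisons. For $s\le1$ the sets $U^\pm$ are simply unions of cubes. We count only evaluations.

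**Proposition 3** *A cell that is unlabeled after stage $h$ is $\varepsilon_h$-critical. A cube that is split at stage $h$ meets $P_i^*$ for some $\varepsilon_h$-critical cell, and it contains a point with $|\phi-t|\le\varepsilon_h$.*

*Proof* Put $W_2=P$. The sets $U^\pm$ grow and the family of unlabeled cells shrinks, so $W_h\subseteq W_{2h}$. By induction and Step 5, the list at stage $h$ covers $W_{2h}$. A point $x\in W_h$ thus lies in some listed cube $Q$. Since $x\notin U^-\cup U^+$, we have $\mu_Q(x)\le t\le M_Q(x)$, and so $|\phi(x)-t|\le\varepsilon_h$. Both claims now follow from Proposition 2 and the definition of $W_h$. □

**Theorem 1** *Let System* (1) *be admissible.*

(a) *Algorithm 1 stops unless $t$ belongs to the finite set $V$ and is the value of a local extremum of $\phi$ on $P$. When it stops, its output satisfies* (2).

(b) *Let $t$ be arbitrary. If the algorithm is interrupted after stage $h$ and the unlabeled cells are added to $Q_B$, then, with $\varepsilon=\varepsilon_h$,*

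$$X_t\setminus B(\partial_\varepsilon X_t,\delta)\subseteq Q_I\subseteq X_t\subseteq Q_I\cup Q_B\subseteq X_t\cup B(\partial_\varepsilon X_t,\delta).$$

*Proof* (a) The output is a coverage, so Proposition 1 applies. If the algorithm never stops, some cell is $\varepsilon_h$-critical for every $h$ and is therefore $0$-critical. Then $t=\min_{P_i^*}\phi=\min_{P_i}\phi$, or the same holds for the maxima. Hence $t\in V$. Since $P_i^*$ is a neighborhood of $P_i$ in $P$, the level $t$ is the value of a local extremum.

(b) For a cell labeled $B$, the set $P_i^*$ contains a point with $\phi=t$. An unlabeled cell contains a point of $\partial_\varepsilon X_t$ by (7) or (8). Thus $Q_B\subseteq B(\partial_\varepsilon X_t,\delta)$, and the inclusions follow as in Proposition 1. □

Exceptional levels cannot be avoided. If all $g_j\equiv0$ and $t=0$, then (2) forces $Q_I$ to contain the open set $P^{-\delta}$. Finitely many evaluations cannot exclude a small positive bump in that set.

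## 4 The complexity estimation using near-extremal values

Let $S_h(t)$ be the number of cubes split at stage $h$, taken as zero once the algorithm has stopped. The total number of evaluations satisfies

$$N(t,\delta)\le(k+1)^n\Big(1+2^n\sum_hS_h(t)\Big). \tag{11}$$

We begin with a prescribed nondegenerate level. Call $t$ *transversal* if each point of $\{\phi=t\}$ is the center of a ball in $P$ with the following property. For some unit vector $d$ and some $\theta>0$, we have $\phi(y+ud)-\phi(y)\ge\theta u$ whenever $u\ge0$ and both $y$ and $y+ud$ lie in the ball.

**Proposition 4** *For an admissible system with $s\ge1$ and a transversal level $t$, we have $N(t,\delta)=O(\delta^{-(n-1)/s})$ as $\delta\to0$. The constant depends on the system and on $t$.*

*Proof* Cover $\{\phi=t\}$ by finitely many of the concentric open balls of half the radius, and take the least of their $\theta$. For small $\varepsilon$ these balls cover $\partial_\varepsilon X_t$. In each ball, a line in direction $d$ meets the band in a set of length at most $2\varepsilon/\theta$. Hence the band has volume $O(\varepsilon)$. Since $\phi$ is Lipschitz, the cubes split at stage $h$ lie in a band with $\varepsilon=O(h)$. This gives $S_h(t)=O(h^{1-n})$.

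Let $\delta$ be small and $\varepsilon<\theta r/2$. If $y\in P_i\cap\partial_\varepsilon X_t$, then the points $y\pm rd$ lie in $P_i^*$, with $\phi(y-rd)<t-\varepsilon$ and $\phi(y+rd)>t+\varepsilon$. So no cell is $\varepsilon$-critical. Only stages with $\varepsilon_h\ge\theta r/2$ contribute to the sum in (11), and the bound follows. □

In the rest of this section the system is only assumed to be admissible. We use three standard facts about semialgebraic sets [6, Chaps. 2, 3, 6, 7].

- A set defined by a first-order formula in polynomial inequalities is semialgebraic.
- If $A\subseteq\mathbb R^p\times\mathbb R^n$ is semialgebraic, there is a semialgebraic map $\gamma$ on its projection to $\mathbb R^p$ with $(u,\gamma(u))\in A$.
- For a semialgebraic map $\gamma(\theta,v)$ with $v\in\mathbb R$, the domain of $\gamma(\theta,\cdot)$ splits into finitely many points and open intervals, on each of which all coordinates are $C^1$ and monotone. The number of pieces is bounded independently of $\theta$.

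**Lemma 1** *Let $D$ be a box with sides at most $a$, and let $\lambda>0$. Let $q$ or $-q$ be the maximum of $m$ polynomials of degree at most $k$. Let $\Sigma$ be the set of $z\in D$ such that*

$$q(y)\ge q(z)-\lambda\|y-z\|\quad\text{for all }y\in D\text{ close enough to }z.$$

*Then for every $e>0$ the $e$-neighborhood of $q(\Sigma)$ has measure $\lesssim\lambda a+e$.*

*Proof* Let $\theta$ collect the coefficients, the sign, the endpoints of $D$ and $\lambda$. The set of $(\theta,v,z)$ with $z\in\Sigma$ and $q(z)=v$ is semialgebraic and depends only on $n,m,k$. Choose $z=\gamma(\theta,v)$ semialgebraically and fix $\theta$. Then $q(\Sigma)$ splits into $\lesssim1$ points and open intervals $J$ on which the coordinates of $\gamma$ are $C^1$ and monotone.

For $v\in J$ and small $u>0$,

$$v-u=q(\gamma(v-u))\ge v-\lambda\|\gamma(v-u)-\gamma(v)\|.$$

Thus $\lambda\|\gamma'(v)\|\ge1$. By monotonicity, $|J|\le\lambda\sum_l\int_J|\gamma_l'|\le n\lambda a$. Passing to the neighborhood adds at most $2e$ to the length of each piece. □

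**Lemma 2** *For each dyadic $h$ there is a measurable function $A_h\ge S_h$ with*

$$\int_{\mathbb R}A_h(t)\,dt\lesssim h^{s-n}+r^{-1}h^{s-n+1}.$$

*Proof* First let $h\le r$. Each $P_i^*$ meets at most $(5r/h)^n$ dyadic cubes of side $h$. By Proposition 3 we may take $A_h(t)$ to be $(5r/h)^n$ times the number of $\varepsilon_h$-critical cells. Each of the $r^{-n}$ cells is critical for a set of levels of measure at most $4\varepsilon_h$. Hence $\int A_h\lesssim h^{s-n}$.

Now let $h\ge2r$, and fix a dyadic cube $Q$ of side $h$. Let $D$ be the intersection of $P$ with the concentric cube of side $5h$. It contains every $P_i^*$ that meets $Q$. Let $q$ be the maximum of the Taylor polynomials of the $g_j$ at the center of $Q$, and put

$$e=\varepsilon_h+\max_D|\phi-q|\lesssim h^s,\qquad\lambda=4e/r.$$

These objects do not depend on $t$.

Suppose that $Q$ is split at level $t$. Take a critical cell $P_i$ as in Proposition 3, and assume that it satisfies (7). Then $q\ge t-e$ on $P_i^*$, and $q(x)\le t+e$ for some $x\in P_i$. Let $z$ minimize $q(y)+\lambda\|y-x\|$ over $y\in P_i^*$. Comparison with $y=x$ gives

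$$|q(z)-t|\le e,\qquad\|z-x\|\le2e/\lambda=r/2.$$

Hence $P_i^*$ is a neighborhood of $z$ in $D$. Minimality and the triangle inequality give $q(y)\ge q(z)-\lambda\|y-z\|$ on $P_i^*$. So $z\in\Sigma$, and $t$ is within $e$ of $q(\Sigma)$. If the cell satisfies (8), the same argument applies to $-q$ and $-t$.

By Lemma 1, the levels at which $Q$ is split lie in a measurable set $T_Q$ of measure $\lesssim\lambda h+e\lesssim h^{s+1}/r$. Take $A_h=\sum_Q\mathbf 1_{T_Q}$, where the sum runs over the $h^{-n}$ cubes. □

For large $s$, Lemma 2 is too weak at coarse scales. The next estimate replaces it there.

**Lemma 3** *Let $s>1$, and let $h\le H$ be dyadic. There is a measurable function $F_h\ge0$ with*

$$S_h(t)\lesssim H^{-1}h^{1-n}+F_h(t),\qquad\int_{\mathbb R}F_h(t)\,dt\lesssim H^{s-1}h^{1-n}.$$

*Proof* By Proposition 3, it suffices to fix $g=g_j$ and count the dyadic cubes $Q$ of side $h$ that meet $\{|g-t|\le\varepsilon_h\}$.

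For a dyadic cube $R$ of side $H$, let $p$ be the Taylor polynomial of $g$ at its center. By (10), $|\partial_lg-\partial_lp|\le b:=n^sH^{s-1}$ on $R$. For $Q\subseteq R$ put $G_Q=\max_l\max_Q|\partial_lp|$. On a counted cube,

$$|g-t|\le\varepsilon_h+nh(G_Q+b)\lesssim h(G_Q+b). \tag{12}$$

By (12), a cube with $G_Q\le4b$ is counted only for $t$ in an interval of length $\lesssim hb$. Let $F_h(t)$ be the number of such counted cubes, summed over $R$ and $j$. Its integral is $\lesssim h^{-n}\cdot hb$, as required.

For the remaining cubes we use two properties of a polynomial $\pi$ of degree at most $k$. Both follow by scaling from the equivalence of norms in finite dimension. First, the mean of $|\pi|$ over a segment is $\gtrsim$ its maximum there. Second, $\max_Q\|\nabla\pi\|\lesssim h^{-1}\max_Q|\pi|$, so $|\pi|\ge\frac12\max_Q|\pi|$ on a subset of $Q$ of volume $\gtrsim h^n$.

By the second property and (12), each counted cube $Q\subseteq R$ with $G_Q>4b$ has a part of volume $\gtrsim h^n$ in one of the sets

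$$E_l=\{x\in R:\ |\partial_lp(x)|\ge2b,\ \ |g(x)-t|\le C_1h|\partial_lp(x)|\},$$

where $C_1\lesssim1$.

Consider a line parallel to the $l$th axis. Its intersection with $\{x\in R:|\partial_lp|\ge2b\}$ consists of $\lesssim1$ intervals, some of which may be points. On each of them $\partial_lg$ has constant sign and $|\partial_lg|\ge|\partial_lp|/2$. Let $x,y\in E_l$ lie in the same interval, and put $M=\max_{[x,y]}|\partial_lp|>0$. The first property gives

$$M\|x-y\|\lesssim|g(x)-g(y)|\le2C_1hM.$$

Hence the line meets $E_l$ in a set of length $\lesssim h$, and $\operatorname{vol}E_l\lesssim hH^{n-1}$. Thus $R$ contains $\lesssim(H/h)^{n-1}$ counted cubes with $G_Q>4b$. Summation over the $H^{-n}$ cubes $R$ and over $j$ completes the proof. □

**Theorem 2** *Let System* (1) *be admissible, $0<\delta\le1/16$ and $0<\eta\le1$. For all $t\in\mathbb R$ outside a set of measure at most $\eta$, Algorithm 1 returns sets satisfying* (2) *after at most $C\,\Phi(\delta,\eta)$ evaluations. The constant $C$ depends only on $n,m,s$.*

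*Proof* Let $H$ be the dyadic number with $H^s\le\eta<(2H)^s$. Since $S_h\le h^{-n}$, the stages with $h>H$ and the constant term contribute $\lesssim H^{-n}\lesssim\Phi$ to (11).

Exclude the levels within $\eta r^n/8$ of $V$. They have measure at most $\eta/2$. At any other level the algorithm stops, by Theorem 1. By Proposition 3, $S_h(t)=0$ unless

$$h>h_0:=\big(\eta r^n/(16\kappa)\big)^{1/s}\asymp Hr^{n/s}.$$

Let $\mathcal D$ be the set of dyadic $h\in(h_0,H]$. It has $\lesssim\log(1/r)$ elements. In each of the three cases of (4),

$$\eta^{-1}\sum_{h\in\mathcal D}h^{s-n}\lesssim H^{-n}\omega(\delta)\lesssim\Phi. \tag{13}$$

We construct a measurable function $Z\ge0$ with

$$\sum_{h\in\mathcal D}S_h(t)\lesssim\Phi+Z(t),\qquad\eta^{-1}\int_{\mathbb R}Z\lesssim\Phi. \tag{14}$$

This suffices, because by Markov's inequality $Z(t)\le2\eta^{-1}\int Z$ outside a set of measure at most $\eta/2$.

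*Case $s\le n-1$.* Take $Z=\sum_{h\in\mathcal D}A_h$. The first term in Lemma 2 is handled by (13). The second has a nonpositive exponent of $h$, so

$$\frac1{\eta r}\sum_{h\in\mathcal D}h^{s-n+1}\lesssim\frac{\log(1/r)}{\eta r}\,h_0^{s-n+1}\lesssim H^{-n}\omega(\delta)\cdot Hr^{n/s-1}\log(1/r).$$

The last factor is $\lesssim1$ because $n/s>1$. This proves (14).

*Case $s>n-1$.* Here $s>1$, so Lemma 3 applies. Put $h_*=H(r/H)^{1/s}$. Then

$$H^{-1}h_*^{1-n}=H^{-n}(H/r)^{(n-1)/s}\lesssim\Phi.$$

Let $Z$ be the sum of the $A_h$ over $h\in\mathcal D$ with $h<h_*$ and of the $F_h$ over $h\in\mathcal D$ with $h\ge h_*$. Summing geometric series and using $h_*^s=rH^{s-1}$, we get

$$\frac1{\eta r}\sum_{h<h_*}h^{s-n+1}\lesssim H^{-1}h_*^{1-n},\qquad\sum_{h\ge h_*}\big(H^{-1}+\eta^{-1}H^{s-1}\big)h^{1-n}\lesssim H^{-1}h_*^{1-n}.$$

With (13) and Lemmas 2 and 3, these bounds give (14). □

The algorithm does not use $\eta$, so Theorem 2 holds for all $\eta$ at once.

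**Corollary 1** *For every admissible system and almost every $t$, we have $N(t,\delta)\lesssim\delta^{-\alpha}\log^{2n/s}(1/\delta)$ for all sufficiently small $\delta$, with $\alpha$ as in* (5).

*Proof* A run depends on $\delta$ only through $r=2^{-i}$. For each large $i$, apply Theorem 2 with $\eta=i^{-2}$, and note that $\Phi\lesssim\eta^{-n/s}\delta^{-\alpha}$. By the Borel–Cantelli lemma, almost every $t$ lies in only finitely many of the exceptional sets. □

## 5 The lower estimation of the complexity

In this section the constants depend only on $n$ and $s$. We write $\Phi=\Phi_1+\Phi_2$ for the two terms of (4), so that $\Phi_2=\eta^{-n/s}\omega(\delta)$.

**Definition 3** A *method* receives $t$ and $\delta$ and queries points of $P$ adaptively, possibly at random. At each point it learns the values and all existing derivatives of the constraints. If it stops, it returns a set $O\subseteq P$. A run that does not stop has infinite cost. The method is *reliable* if, for every admissible system, the probability of stopping with a set that violates $X_t\subseteq O\subseteq X_t^{+\delta}$ is at most $1/3$.

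Only the outer half of (2) is required here. Algorithm 1 is reliable, with $O=Q_I\cup Q_B$. In the systems below all $m$ constraints are equal to one function $g$.

**Lemma 4** *There is a constant $K\ge1$ with the following property. Let $[g]_s\le1/2$, and let $x^1,\dots,x^M\in P$ satisfy $\operatorname{dist}(x^i,X_t)>\delta$ and $g(x^i)-t\le v_i$. If the balls $B(x^i,Kv_i^{1/s})$ are pairwise disjoint, then every reliable method has expected cost at least $M/3$ on $g$.*

*Proof* Fix $\psi\in C^\infty(\mathbb R^n)$ supported in the open unit ball, with $\psi(0)=1$. Choose $K\ge1$ with $K^s\ge2[\psi]_s$, the seminorm being taken over $\mathbb R^n$. The function

$$\tilde g(x)=g(x)-v_i\,\psi\big((x-x^i)/(Kv_i^{1/s})\big)$$

satisfies $[\tilde g]_s\le1$ and $\tilde g(x^i)\le t$.

We may assume that the method stops almost surely on $g$. Then with probability at least $2/3$ it returns a set that omits $x^i$. A run that does so without querying the $i$th ball is also a run on $\tilde g$, where its answer is wrong. Such runs have probability at most $1/3$. Hence the $i$th ball is queried with probability at least $1/3$. Summing over $i$ proves the lemma. □

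In the three examples, $t\in[0,2\eta]$ and $0<\eta\le\eta_0$, where $\eta_0=\eta_0(n,s)$ is sufficiently small.

### 5.1 Example 1

Let $s<n$. We construct a function that, at every scale, has an almost flat region just above each of these levels.

Put $s'=\max\{s,1\}$, $\beta=n/s'>1$ and $a_i=(2^{\beta-1}-1)2^{-\beta i}$. Let $[0,1]$ be the interval of generation $0$. From each interval of generation $i-1$ remove the central open *gap* of length $a_i$. This leaves $2^i$ intervals of generation $i$. Since $\sum_{i\ge1}2^{i-1}a_i=1/2$, each of them is longer than $2^{-i-1}$.

Let $\sigma\in C^\infty(\mathbb R)$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and be strictly increasing on $[0,1]$. Define

$$f(x)=\sum_{i\ge1}\ \sum_{\text{gaps }(u,u+a_i)}\Delta_i\,\sigma\Big(\frac{x-u}{a_i}\Big),\qquad\Delta_i=\frac{2^n-2}{2^n-1}\,2^{-in}.$$

The series converges uniformly, and $\Delta_i\lesssim a_i^{s'}$.

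We check that $[f]_s<\infty$. The derivatives of each term vanish outside its gap. If $s\le1$, the partial sums have uniformly bounded derivatives, so $f$ is Lipschitz. If $s>1$, the derivatives of order $1\le j\le k$ of a term are $\lesssim a_i^{s-j}\to0$. The differentiated series therefore converge uniformly. Each term has seminorm $\lesssim\Delta_ia_i^{-s}\lesssim1$, and at most two terms contribute to $f^{(k)}(x)-f^{(k)}(y)$. This proves the claim.

The increment of $f$ over an interval of generation $i$ is

$$\sum_{j>i}2^{j-i-1}\Delta_j=\frac{2^{-in}}{2^n-1}.$$

Adding $\Delta_i$ to it gives $2^{-in}$. Code such an interval by $b_1,\dots,b_i\in\{0,1\}$, with $1$ for each choice of the right part. Then $f$ equals $\sum_{j\le i}b_j2^{-jn}$ at its left endpoint. Put

$$w(x)=\sum_{l=1}^n2^{l-1}f(x_l).$$

In a product of $n$ intervals of generation $i$, the $j$th bits of the $n$ codes form an arbitrary digit in base $2^n$. Since $\sum_l2^{l-1}=2^n-1$, for every $\nu\in\{0,\dots,2^{in}-1\}$ there is a cube in $P$ of side greater than $2^{-i-1}$ on which

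$$\nu2^{-in}\le w\le(\nu+1)2^{-in}. \tag{15}$$

Take $g=4\eta w$. For small $\eta_0$ we have $[g]_s\le1/2$. Choose $i\ge1$ with $8\delta\le2^{-i}<16\delta$, and let $\nu=\lfloor2^{in}t/(4\eta)\rfloor+1$. Then $\nu\le2^{in-1}+1\le2^{in}-1$. The cube in (15) has side greater than $4\delta$, and on it

$$0<g-t\le v:=8\eta(16\delta)^n.$$

The concentric cube of side $\delta$ is thus at distance greater than $\delta$ from $X_t$. With $\rho=Kv^{1/s}$, it contains a grid of spacing $3\rho$ with at least $(\delta/(3\rho))^n$ points. By Lemma 4 the cost is

$$\gtrsim\delta^n(\eta\delta^n)^{-n/s}=\Phi_2.$$

The function $g$ is strictly increasing in each variable. A level set therefore meets at most two cells on each diagonal chain of cells, and $O(\delta^{1-n})$ cells in all. The cost in this example comes from proving that the almost flat cube contains no solution. This work is not counted when exact extrema are assumed to be available.

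### 5.2 Example 2

Let $s>0$ be arbitrary, put $a=(8\eta)^{1/s}$, and assume that $\delta\le a/2$. Take

$$g(x)=\eta+2\eta\sin(x_1/a),\qquad[g]_s\le4\eta a^{-s}=1/2.$$

Let $\theta=\arcsin((t-\eta)/(2\eta))\in[-\pi/6,\pi/6]$. The set $\{g>t\}$ consists of slabs of width greater than $2a$ that begin at $x_1=a(2\pi j+\theta)$, $j\in\mathbb Z$. The hyperplanes $x_1=a(2\pi j+\theta)+2\delta$ are therefore at distance at least $2\delta$ from $X_t$. On them, $g-t\le v:=4\eta\delta/a$.

Put $\rho=Kv^{1/s}=Ka(\delta/(2a))^{1/s}\le Ka$, and keep every $\lceil K\rceil$th hyperplane. The kept hyperplanes are more than $2\rho$ apart. For small $\eta_0$, the number of them that meet $P$ is $\gtrsim1/a$. Each of these carries a grid in $P$ of spacing $3\rho$ with at least $(3\rho)^{1-n}$ points. By Lemma 4 the cost is

$$\gtrsim a^{-n}(a/\delta)^{(n-1)/s}\asymp\Phi_1.$$

### 5.3 Example 3

Let $s\ge n$ and $g(x)=4\eta x_1$, so that $[g]_s=0$. Put $\tau=t/(4\eta)\le1/2$. For $\delta<u\le1/4$, the slab $\{x\in P:u\le x_1-\tau\le2u\}$ is at distance greater than $\delta$ from $X_t$, and $g-t\le8\eta u$ on it. With $\rho_u=K(8\eta u)^{1/s}$, the slab contains a grid of spacing $3\rho_u$ with at least $u(3\rho_u)^{-n}$ points. Taking $u=1/4$ in Lemma 4 gives a cost $\gtrsim\eta^{-n/s}$. For $s>n$ this is $\Phi_2$.

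Now let $s=n$ and $\eta^{1/n}\le\sqrt\delta$. Then every such slab carries $\gtrsim1/\eta$ grid points, and $\rho_u\le2K\sqrt\delta$. Use all the values $u=8^{-j}/4$, $j\ge0$, with $u\ge4K\sqrt\delta$. The balls for a given $u$ lie in $\{u/2\le x_1-\tau\le5u/2\}$, and these sets are pairwise disjoint. Together with the bound for one slab, Lemma 4 gives a cost

$$\gtrsim\eta^{-1}\max\Big\{1,\ \log_8\frac1{16K\sqrt\delta}\Big\}\gtrsim\Phi_2.$$

### 5.4 Optimality of the algorithm

**Theorem 3** *There are $c,\eta_0>0$, depending only on $n$ and $s$, with the following property. For every $m\ge1$, $0<\delta\le1/16$ and $0<\eta\le\eta_0$, there is an admissible system on which every reliable method has expected cost at least $c\,\Phi(\delta,\eta)$ at every level $t\in[0,2\eta]$.*

*Moreover, for each such $\eta$ there is a single system on which this cost is at least $c_\eta\delta^{-\alpha}$ for all $t\in[0,2\eta]$ and all sufficiently small $\delta$. Here $c_\eta>0$ depends only on $n,s,\eta$.*

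*Proof* If $\delta\le(8\eta)^{1/s}/2$, Example 2 gives a cost $\gtrsim\Phi_1$. Otherwise $\Phi_1\lesssim\eta^{-n/s}$, and this cost is forced by Example 1 when $s<n$ and by Example 3 when $s\ge n$. So a cost $\gtrsim\Phi_1$ can always be forced.

Examples 1 and 3 give a cost $\gtrsim\Phi_2$ unless $s=n$ and $\eta^{1/n}>\sqrt\delta$. In that case $\Phi_1\ge\eta^{-1}\delta^{-(n-1)/(2n)}\gtrsim\Phi_2$. Choosing the example with the larger bound proves the first claim.

The functions in the examples do not depend on $\delta$. The second claim follows from Example 1 when $s\le n-1+1/n$, and from Example 2 otherwise. □

The hard levels in Theorem 3 have measure $2\eta$, so excluding a set of measure $\eta$ cannot remove them all. Theorem 2 is therefore optimal up to a constant factor for $\eta\le\eta_0$.

The level $t=0$ is always among the hard levels, and $\Phi(\delta,\eta)\to\infty$ as $\eta\to0$. Hence no bound in terms of $\delta,n,m,s$ alone can hold at a prescribed level.

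## 6 Conclusions

For $n\ge2$ and constraints with a known Hölder bound, the geometric guarantee of [9, Theorem 1] can be obtained from function values. No regularity of the solution set is needed, and only finitely many levels are exceptional for each $\delta$. When a set of levels of small measure $\eta$ may be excluded, the optimal worst-case number of evaluations has order $\Phi(\delta,\eta)$, and one deterministic algorithm attains it for all such $\eta$.

For fixed $\eta$ and $s\ge n-1+1/n$, the order in $\delta$ is the same as the bound at a transversal level. Below this threshold, the cost is dominated by excluding solutions from almost flat regions. These results concern exact evaluations with $n$, $m$ and $s$ fixed. We have not optimized the arithmetic work or the dependence of the constants on these parameters.
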